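# A subgradient algorithm without line search for set-valued mappings and non-Lipschitz equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an explicit algorithm for a strongly monotone variational inequality over the common solutions of finitely many equilibrium and fixed point problems in a real Hilbert space. The mappings are compact-valued, satisfy condition (E), and are single-valued at the common solutions. Vahidi obtained strong convergence for one monotone bifunction of Lipschitz type. We remove the Lipschitz-type condition, using preassigned step sizes and one subgradient per bifunction in each iteration.

Each bifunction is convex, lower semicontinuous and subdifferentiable in its second variable, on a convex set whose relative interior meets the feasible set. It may be pseudomonotone and upper hemicontinuous. It may also be monotone with no continuity in the first variable, and solutions are then understood in the dual sense. Strong convergence requires no line search, paramonotonicity or bound on the subgradients.

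For monotone upper hemicontinuous bifunctions with bounded subgradients, suitable steps give a best residual of order $(\log N/N)^{1/4}$ after $N$ iterations. In this class, no deterministic method that reads $N$ sections $f(q,\cdot)$ has a dimension-free bound of smaller order than $N^{-1/4}$.

**Keywords:** Equilibrium problem, set-valued mapping, condition (E), subgradient method, strong convergence, oracle complexity.

**2020 MSC:** 47J25, 47H04, 65K15, 90C33.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subseteq\mathcal H$ is nonempty, closed and convex. A *bifunction* is a map $f:U\times U\to\mathbb R$ with $f(x,x)=0$, where $U\supseteq C$ is convex. The equilibrium problem and its dual have the solution sets
$$Sol(f,C)=\{p\in C: f(p,y)\ge0\ \ \forall y\in C\},\qquad Sol^*(f,C)=\{p\in C: f(y,p)\le0\ \ \forall y\in C\}.$$
These agree under the usual hypotheses (Lemma 2.5). Variational inequalities correspond to $f(x,y)=\langle \Phi x,y-x\rangle$.

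On a given convex set, $f$ is called

- *monotone* if $f(x,y)+f(y,x)\le0$;
- *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;
- *upper hemicontinuous* if $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;
- *of Lipschitz type* if there are $c_1,c_2>0$ with
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.\tag{1.1}$$

We write $K(C)$ for the nonempty compact subsets of $C$, $\mathfrak h$ for the Hausdorff metric, and $F(T)=\{x:x\in Tx\}$.

**Definition 1.1** ([1, 11]). A mapping $T:C\to K(C)$ satisfies *condition (E)* if, for some $\mu>0$,
$$\mathfrak h(Tx,Ty)\le\mu\,\mathrm{dist}(x,Tx)+\|x-y\|,\qquad x,y\in C.$$

The viscosity method of Takahashi and Takahashi [19] finds an equilibrium that is also a fixed point, but it solves a regularized equilibrium problem at every step. Under (1.1), extragradient methods such as Anh's [2] replace that problem by two convex programs. Vahidi [20, Theorem 3.1] combined these programs with the iteration of Marino and Xu [14]. He obtained strong convergence for a monotone bifunction satisfying (1.1) and finitely many mappings satisfying (E).

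Three ways of avoiding (1.1) are well known.

1. *Inner loops.* Armijo searches handle pseudomonotone problems together with fixed point constraints [12, 21], and also nonmonotone problems that have a dual solution [10]. They need continuity of $f$, typically weak continuity in infinite dimensions, and the number of trials per step has no a priori bound. Konnov [13] uses inner procedures for set-valued operators.
2. *Projected subgradient steps* [4, 6, 18]. These are cheap, but their convergence rests on paramonotonicity or a similar condition, which excludes a plane rotation. Boundedness of the subgradients is usually required as well.
3. *Averaging or regularization.* For monotone problems one can prove convergence of averages [3]. Bruck's regularized iteration [8] converges strongly to a zero of a maximal monotone operator, provided the iterates and the operator values stay bounded.

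We keep the cost of the second approach and remove both of its restrictions. The subgradient step acts on an auxiliary sequence, and the main and auxiliary sequences are drawn towards each other. This damps rotation. Such couplings are known from saddle-point dynamics [23] and elastic averaging [24]. What is new here, to our knowledge, is the following.

- Theorem 3.1 reaches the conclusion of [20, Theorem 3.1] without (1.1), for finitely many bifunctions. It assumes convexity and subdifferentiability in the second variable, and a qualification that is automatic in finite dimensions and for bifunctions defined on the whole space. The bifunctions may be monotone and discontinuous (with dual solutions), or pseudomonotone and upper hemicontinuous.
- Theorems 3.4 and 3.5 determine the optimal dimension-free residual rate, up to a logarithm, for monotone upper hemicontinuous bifunctions with bounded subgradients. The lower bound also applies to extragradient and line search methods.
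- Section 4 gives a resolvent-free, strongly convergent method for everywhere defined maximal monotone operators, with no growth condition.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $P_C$ is the metric projection. A bounded linear operator $\mathcal A$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle\mathcal Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$.

For a convex set $U$, let $\mathcal H_U$ be the closed span of $U-U$, and let $\operatorname{ri}U$ be the interior of $U$ in its closed affine hull. Balls in $U$ are taken in that hull. Put
$$\partial f(x)=\{g\in\mathcal H_U:\ f(x,y)\ge\langle g,y-x\rangle\ \ \forall y\in U\}.$$
Projecting any subgradient of $f(x,\cdot)$ at $x$ onto $\mathcal H_U$ gives an element of $\partial f(x)$. A real-valued lower semicontinuous convex function on $U$ is continuous on $\operatorname{ri}U$ and weakly lower semicontinuous on $C$; see [5].

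**Lemma 2.1** ([5]). *For $x,y\in\mathcal H$ and $t\in[0,1]$,*
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.$$

**Lemma 2.2** ([22]). *Let $A_t\ge0$ and $A_{t+1}\le(1-\eta_t)A_t+\eta_tb_t$, where $\eta_t\in(0,1)$, $\sum\eta_t=\infty$ and $\limsup b_t\le0$. Then $A_t\to0$.*

**Lemma 2.3** ([7, 9]). *Let $f$ be monotone and upper hemicontinuous on $C$, and convex and lower semicontinuous in its second variable. For each $x\in\mathcal H$ there is a unique $J_fx\in C$ with*
$$f(J_fx,y)\ge\langle x-J_fx,\,y-J_fx\rangle\qquad\forall y\in C.$$
*The fixed point set of $J_f$ is $Sol(f,C)$.*

The next two lemmas use standard arguments; compare [1] and [7].

**Lemma 2.4.** *Let $T:C\to K(C)$ satisfy (E).*

*(i) If $Tp=\{p\}$, then $\|u-p\|\le\|x-p\|$ for all $x\in C$ and $u\in Tx$.*

*(ii) $\mathrm{dist}(x,Tx)\le2\|x-y\|+(1+\mu)\,\mathrm{dist}(y,Ty)$ for $x,y\in C$.*

*(iii) If $v_n\rightharpoonup v$ and $\mathrm{dist}(v_n,Tv_n)\to0$, then $v\in Tv$.*

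*Proof.* Part (i) is (E) for the pair $(p,x)$. Condition (E) also gives
$$\mathrm{dist}(y,Tx)\le(1+\mu)\,\mathrm{dist}(y,Ty)+\|x-y\|,$$
and (ii) follows. In (iii), this inequality and the compactness of $Tv$ give $q\in Tv$ with $\|v_n-q\|\le\|v_n-v\|+o(1)$ along a subsequence. Since $\|v_n-q\|^2=\|v_n-v\|^2+\|v-q\|^2+o(1)$, we get $q=v$. ∎

**Lemma 2.5.** *Let $f$ be pseudomonotone on $C$, and convex and lower semicontinuous in its second variable. Then $Sol^*(f,C)$ is closed and convex and contains $Sol(f,C)$. The two sets are equal if $f$ is upper hemicontinuous or of Lipschitz type.*

*Proof.* Only the last assertion needs proof. Let $p\in Sol^*(f,C)$, $y\in C$ and $y_t=p+t(y-p)$ with $0<t<1$. From
$$0\le(1-t)f(y_t,p)+tf(y_t,y)$$
we get $f(y_t,y)\ge0$. Upper hemicontinuity then gives $f(p,y)\ge0$.

If (1.1) holds instead, apply it to $(y_t,p,y)$ and let $t\downarrow0$. This gives $f(p,y)\ge-c_2\|y-p\|^2$ for every $y\in C$. Hence $tf(p,y)\ge f(p,y_t)\ge-c_2t^2\|y-p\|^2$, and again $f(p,y)\ge0$. ∎

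## 3. Algorithm and its convergence analysis

Each bifunction is assumed to satisfy

**(B)** $f(x,\cdot)$ is convex and lower semicontinuous on $U$ for $x\in U$, and $\partial f(x)\ne\emptyset$ for $x\in C$,

together with **one** of the following conditions.

**(C1)** $f$ is monotone on $U$, and $C\cap\operatorname{ri}U\neq\emptyset$.

**(C2)** $f$ is pseudomonotone and upper hemicontinuous on $U$, and $C\cap\operatorname{ri}U\neq\emptyset$.

**(C3)** $f$ is monotone on $C$, and $\partial f$ has a selection that is bounded on bounded subsets of $C$.

**(C4)** $f$ is monotone and of Lipschitz type on $C$.

The qualification $C\cap\operatorname{ri}U\ne\emptyset$ holds if $U=\mathcal H$. It also holds with $U=C$ whenever $C$ is finite-dimensional or has an interior point.

In cases (C1)–(C3), a *direction for $f$ at $x\in C$* is a vector
$$d=\frac{g}{\max\{\kappa,\|g\|\}},\qquad g\in\partial f(x),\tag{3.1}$$
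where $0/0=0$ and $\kappa\ge0$ is fixed. In case (C2) we take $\kappa=0$. In case (C3) we use the given selection.

Case (C4) is included so that every problem in [20, Theorem 3.1] is covered, even when (C1) and (C3) fail. In this case we fix $0<\tau<1/\max\{2c_1,2c_2\}$ and put
$$x'=\operatorname*{argmin}_{y\in C}\{\tau f(x,y)+\tfrac12\|y-x\|^2\},\qquad x''=\operatorname*{argmin}_{y\in C}\{\tau f(x',y)+\tfrac12\|y-x\|^2\}.$$
The direction is then $d=(x-x'')/\max\{1,\|x-x''\|\}$. In all cases $\|d\|\le1$.

**Theorem 3.1.** *Let each of $f_1,\dots,f_\ell$ satisfy (B) and one of (C1)–(C4), and let $T_1,\dots,T_m:C\to K(C)$ satisfy (E). Suppose that*
$$\Gamma=\bigcap_{i=1}^mF(T_i)\cap\bigcap_{j=1}^\ell Sol^*(f_j,C)\ne\emptyset$$
*and that $T_ip=\{p\}$ for all $i$ and all $p\in\Gamma$. Let $h:C\to\mathcal H$ be $k$-Lipschitz, let $\mathcal A$ be strongly positive with coefficient $\bar\gamma$, and let $\gamma>0$ satisfy $\gamma k<\bar\gamma$. Starting from $x_0,w_{0,1},\dots,w_{0,\ell}\in C$, define*
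$$\begin{cases}
w_{n+1,j}=P_C\big((1-\lambda_n)w_{n,j}+\lambda_nx_n-\lambda_nd_{n,j}\big),& 1\le j\le\ell,\\[2pt]
y_{n,0}=z_n=(1-\lambda_n)x_n+\dfrac{\lambda_n}{\ell}\displaystyle\sum_{j=1}^\ell w_{n,j},\\[2pt]
y_{n,i}=\alpha_{n,i}z_n+(1-\alpha_{n,i})u_{n,i},& 1\le i\le m,\\[2pt]
x_{n+1}=P_C\big(\theta_n\gamma h(x_n)+(I-\theta_n\mathcal A)y_{n,m}\big),
\end{cases}\tag{3.2}$$
*where $d_{n,j}$ is any direction for $f_j$ at $w_{n,j}$, and $u_{n,i}\in T_iy_{n,i-1}$ is arbitrary. Assume that*

*(i) $\lambda_n,\theta_n\in(0,\frac12]$ and $\sum\theta_n=\infty$;*

*(ii) $\theta_n/\lambda_n\to0$ and $\lambda_n^2/\theta_n\to0$;*

*(iii) $\alpha_{n,m}=1-\lambda_n$, and $\alpha_{n,i}\in[\alpha,1-\alpha]$ for $i<m$, where $\alpha\in(0,\frac12]$.*

*Then $\{x_n\}$ and all $\{w_{n,j}\}$ converge strongly to the unique $x^\star\in\Gamma$ with*
$$\langle(\mathcal A-\gamma h)x^\star,\,x-x^\star\rangle\ge0\qquad\forall x\in\Gamma.\tag{3.3}$$
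*For each $f_j$ that is upper hemicontinuous or of Lipschitz type, $Sol^*(f_j,C)=Sol(f_j,C)$.*

One admissible choice, independent of the data, is
$$\theta_n=\frac1{n+2},\qquad\lambda_n=\frac1{\sqrt{(n+4)\log(n+4)}}.\tag{3.4}$$

The bifunctions enter the proof only through Lemma 2.5 and the next lemma. Its Baire category arguments are modelled on the local boundedness theorem for monotone operators [16].

**Lemma 3.2.** *Let $f$ satisfy (B) and one of (C1)–(C4), and let $S=Sol^*(f,C)\ne\emptyset$.*

*(a) If $d$ is a direction at $x$, then $\langle d,x-p\rangle\ge0$ for all $p\in S$.*

*(b) If $v_n\in C$, $v_n\rightharpoonup v\notin S$, and $d_n$ is a direction at $v_n$, then some $y\in C$ satisfies $\liminf\langle d_n,v_n-y\rangle>0$.*

*Proof.* In cases (C1)–(C3), part (a) follows from $\langle g,x-p\rangle\ge-f(x,p)\ge0$. For (b) in these cases, let $g_n$ be the subgradient defining $d_n$, and choose $y_1\in C$ with $f(y_1,v)>0$.

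*Case (C3).* Monotonicity gives $\langle g_n,v_n-y\rangle\ge-f(v_n,y)\ge f(y,v_n)$. By weak lower semicontinuity,
$$\liminf\langle g_n,v_n-y\rangle\ge f(y,v)\qquad(y\in C).\tag{3.5}$$
Since $\{g_n\}$ is bounded, $y=y_1$ has the required property.

*Case (C1).* Now (3.5) holds for all $y\in U$. The lower semicontinuous convex function $y\mapsto\sup_n\langle g_n,y-v_n\rangle$ is therefore finite on $U$. Fix $y_0\in C\cap\operatorname{ri}U$. The function is bounded above by some $M\ge0$ on a closed ball of radius $r>0$ about $y_0$. As $g_n\in\mathcal H_U$, this gives
$$\langle g_n,v_n-y_0\rangle\ge r\|g_n\|-M.$$
Choose $t\in(0,1)$ with $\eta:=\frac12(1-t)f(y_1,v)-tM>0$, and put $y=(1-t)y_1+ty_0\in C$. For large $n$,
$$\langle g_n,v_n-y\rangle\ge tr\|g_n\|+\eta.$$
Thus $g_n\ne0$. Moreover, $\langle d_n,v_n-y\rangle$ is at least $tr$ if $\|g_n\|\ge\kappa$, and at least $\eta/\kappa$ otherwise.

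*Case (C2).* Pseudomonotonicity gives $f(v,y_1)<0$. Moving $y_1$ slightly towards a point of $C\cap\operatorname{ri}U$, we obtain $z\in C\cap\operatorname{ri}U$ with $f(v,z)<0$. By continuity, $f(v,\cdot)<0$ on a closed ball $Z\subseteq U$ centred at $z$.

Fix $b\in Z$. By upper hemicontinuity, there is an integer $s\ge2$ such that $y_b=v+(b-v)/s$ satisfies $f(y_b,b)<0$. Convexity and $f(y_b,y_b)=0$ then give $f(y_b,v)>0$. For large $n$ we therefore have $f(y_b,v_n)>0$, and hence
$$\langle g_n,y_b-v_n\rangle\le f(v_n,y_b)<0.$$
In particular, $\|d_n\|=1$ for large $n$. It also follows that $Z$ is covered by the countably many closed sets
$$Z_{s,N}=\{b\in Z:\ \langle d_n,b-v\rangle\le s\langle d_n,v_n-v\rangle\ \ \forall n\ge N\},\qquad s\ge2,\ N\ge0.$$

By Baire's theorem, some $Z_{s,N}$ contains a closed ball, with centre $b$ and radius $r>0$, say. The point $2z-b$ lies in some $Z_{s',N'}$. Adding the inequalities for $b+rd_n$ and $2z-b$ gives, for large $n$,
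$$r+2\langle d_n,z-v\rangle\le(s+s')\langle d_n,v_n-v\rangle.$$
Thus $y=v+\frac{2}{s+s'}(z-v)\in C$ satisfies $\langle d_n,v_n-y\rangle\ge r/(s+s')$.

*Case (C4).* For $y\in C$, the optimality conditions of the two programs give
$$\tau\big(f(x',y)-f(x',x'')\big)\ge\langle x-x'',y-x''\rangle,\qquad \tau\big(f(x,x'')-f(x,x')\big)\ge\langle x-x',x''-x'\rangle.$$
Add these and use (1.1) for $(x,x',x'')$. With $\nu=1-2\tau\max\{c_1,c_2\}>0$, we obtain the usual extragradient estimate (see [2])
$$\|x''-y\|^2\le\|x-y\|^2+2\tau f(x',y)-\nu\big(\|x-x'\|^2+\|x'-x''\|^2\big).\tag{3.6}$$
For $p\in S$ this yields $\|x''-p\|\le\|x-p\|$ and
$$2\langle x-x'',x-p\rangle\ge\nu\big(\|x-x'\|^2+\|x'-x''\|^2\big),$$
which proves (a).

Suppose that the inequality in (b) fails for $y=p$. As $\{v_n-v_n''\}$ is bounded, $v_n-v_n'\to0$ and $v_n-v_n''\to0$ along a subsequence. Along it, (3.6) gives $\liminf f(v_n',y)\ge0$ for every $y\in C$. By monotonicity, $f(y,v)\le\liminf f(y,v_n')\le0$. Hence $v\in S$, a contradiction. ∎

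*Proof of Theorem 3.1.* The final assertion is contained in Lemma 2.5.

We first check that $\Gamma$ is closed and convex. Let $q$ be in the closed convex hull of $\Gamma$, and let $u\in T_iq$. By Lemma 2.4(i), the closed convex set $\{p:\|u-p\|\le\|q-p\|\}$ contains $\Gamma$. It therefore contains $q$, so $u=q$. Together with Lemma 2.5, this gives $q\in\Gamma$.

The operator $G=\mathcal A-\gamma h$ is Lipschitz and strongly monotone with modulus $\sigma=\bar\gamma-\gamma k$. Hence (3.3) has a unique solution $x^\star$. Conditions (i) and (ii) imply $\lambda_n\to0$, $\theta_n\to0$ and $\sum\lambda_n=\infty$. Put $y_n=y_{n,m}$ and
$$a_n=\|x_n-x^\star\|^2+\frac1\ell\sum_j\|w_{n,j}-x^\star\|^2,\qquad R_n^2=\frac1\ell\sum_j\|x_n-w_{n,j}\|^2+\sum_i\|z_n-u_{n,i}\|^2.$$
Below, $K$ denotes positive constants that may change from line to line. They depend only on $\ell,m,\alpha,\|\mathcal A\|,\gamma k,\sigma$, the sequences $\{\lambda_n\}$ and $\{\theta_n\}$, and upper bounds for $a_0$ and $\|Gx^\star\|$.

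**Step 1. Estimates for one iteration.** Fix $j$ and omit it from the notation. For $y\in C$, nonexpansiveness of $P_C$, Lemma 2.1 and $\|d_n\|\le1$ give
$$\begin{aligned}\|w_{n+1}-y\|^2\le{}&(1-\lambda_n)\|w_n-y\|^2+\lambda_n\|x_n-y\|^2-\lambda_n(1-\lambda_n)\|x_n-w_n\|^2\\&-2\lambda_n\langle d_n,w_n-y\rangle+2\lambda_n^2\|x_n-w_n\|+\lambda_n^2.\end{aligned}$$
Since $2\|x_n-w_n\|\le1+\|x_n-w_n\|^2$ and $\lambda_n\le\frac12$, it follows that
$$\|w_{n+1}-y\|^2\le(1-\lambda_n)\|w_n-y\|^2+\lambda_n\|x_n-y\|^2-2\lambda_n\langle d_n,w_n-y\rangle+2\lambda_n^2.\tag{3.7}$$
Summing over $r\le n<s$ gives
$$2\sum\lambda_n\langle d_n,w_n-y\rangle\le\|w_r-y\|^2-\|w_s-y\|^2+\sum\lambda_n\big(\|x_n-y\|^2-\|w_n-y\|^2\big)+2\sum\lambda_n^2.\tag{3.8}$$

By convexity and Lemma 2.1,
$$\|z_n-x^\star\|^2\le(1-\lambda_n)\|x_n-x^\star\|^2+\frac{\lambda_n}\ell\sum_j\|w_{n,j}-x^\star\|^2-\frac{\lambda_n}{2\ell}\sum_j\|x_n-w_{n,j}\|^2.$$
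Let $\Delta_i=\|z_n-x^\star\|^2-\|y_{n,i}-x^\star\|^2$, so that $\Delta_0=0$. Lemmas 2.1 and 2.4(i) give
$$\Delta_i\ge(1-\alpha_{n,i})\big(\Delta_{i-1}+\alpha_{n,i}\|z_n-u_{n,i}\|^2\big).$$
With $\beta=\alpha^m\le\frac12$, condition (iii) therefore yields $\Delta_m\ge\beta\lambda_n\sum_i\|z_n-u_{n,i}\|^2$. Combining these estimates with (3.7) at $y=x^\star$ and Lemma 3.2(a), we obtain
$$\|y_n-x^\star\|^2+\frac1\ell\sum_j\|w_{n+1,j}-x^\star\|^2\le a_n-\beta\lambda_nR_n^2+2\lambda_n^2.\tag{3.9}$$

The definitions give $\|y_n-x_n\|\le2\lambda_nR_n$, $\|y_{n,i-1}-x_n\|\le2R_n$ and $\|y_{n,i-1}-u_{n,i}\|\le2R_n$. If $\mu$ is a constant in (E) common to all $T_i$, Lemma 2.4(ii) shows that
$$\mathrm{dist}(x_n,T_ix_n)\le(6+2\mu)R_n.\tag{3.10}$$

**Step 2. Boundedness.** The points $x_n,z_n,y_{n,i},u_{n,i}$ lie within distance $\sqrt{a_n}$ of $x^\star$, and $R_n^2\le(2+4m)a_n$. Write $x_{n+1}=P_C(y_n-\theta_ne_n)$, where $e_n=Gx_n+\mathcal A(y_n-x_n)$. Then $\|e_n\|^2\le K(1+a_n)$ and
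$$\begin{aligned}\langle e_n,y_n-x^\star\rangle&\ge\langle Gx_n,x_n-x^\star\rangle-K\lambda_n(1+a_n)\\&\ge\sigma\|x_n-x^\star\|^2-\tfrac12\delta_n-K\lambda_n(1+a_n),\end{aligned}$$
where $\delta_n=2\langle Gx^\star,x^\star-x_n\rangle$. Also $a_n\le3\|x_n-x^\star\|^2+2R_n^2$. Expanding $\|y_n-\theta_ne_n-x^\star\|^2$ and using (3.9), we find
$$a_{n+1}\le\big(1-\tfrac{2\sigma}3\theta_n\big)a_n-\big(\beta\lambda_n-\tfrac{4\sigma}3\theta_n\big)R_n^2+\theta_n\delta_n+K\theta_n(\lambda_n+\theta_n)(1+a_n)+2\lambda_n^2.$$
In particular, $a_{n+1}\le K(1+a_n)$ for all $n$. By (ii), there is $n_0$ such that, for $n\ge n_0$, we have $\sigma\theta_n\le1$ and
$$a_{n+1}\le\big(1-\tfrac\sigma2\theta_n\big)a_n-\tfrac\beta2\lambda_nR_n^2+\theta_n(\delta_n+\varepsilon_n),\tag{3.11}$$
where $\varepsilon_n=K(\lambda_n+\theta_n)+2\lambda_n^2/\theta_n\to0$.

Since $\delta_n\le\frac\sigma4a_n+K$, we get $a_{n+1}\le(1-\frac\sigma4\theta_n)a_n+K\theta_n$ for $n\ge n_0$. Hence $\sup_na_n\le K$. Consequently, for $n\ge n_0$,
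$$a_{n+1}+\tfrac\beta2\lambda_nR_n^2\le a_n+K\theta_n,\tag{3.12}$$
$$\|x_{n+1}-x_n\|\le2\lambda_nR_n+K\theta_n,\qquad\|w_{n+1,j}-w_{n,j}\|\le K\lambda_n.\tag{3.13}$$

**Step 3. Blocks with small residual.** Divide the indices $n\ge n_0$ into consecutive blocks $I_t=\{n_t,\dots,n_{t+1}-1\}$ with $1\le\sum_{I_t}\lambda_n\le\frac32$. Put
$$\Theta_t=\sum_{I_t}\theta_n,\qquad E_t=\sum_{I_t}\lambda_nR_n^2.$$
By (i) and (ii), $\Theta_t\to0$ and $\sum\Theta_t=\infty$.

Suppose that $E_t\to0$ and $x_{n_t}\rightharpoonup v$ along a subsequence. We claim that $v\in\Gamma$ and that, along this subsequence,
$$\max_{n_t\le n\le n_{t+1}}\Big(\|x_n-x_{n_t}\|+\max_j\|w_{n,j}-x_{n_t}\|\Big)\to0.\tag{3.14}$$

By (3.13) and the Cauchy–Schwarz inequality,
$$\sum_{I_t}\|x_{n+1}-x_n\|\le3\sqrt{E_t}+K\Theta_t\to0.$$
Fix $\eta\in(0,1)$, and call $n\in I_t$ *good* if $R_n\le\eta$. The sum of $\lambda_n$ over the other indices of $I_t$ is at most $E_t/\eta^2$, which is eventually less than $\eta$. Given $n_t\le n\le n_{t+1}$, let $n'\in I_t$ be a nearest good index. Then (3.13) gives
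$$\|w_{n,j}-w_{n',j}\|\le K\big(\eta+\max_{s\in I_t}\lambda_s\big),$$
while $\|w_{n',j}-x_{n'}\|\le\sqrt\ell\,\eta$. As $\eta$ is arbitrary, (3.14) follows.

Each block contains an index with $R_n^2\le E_t$. Thus (3.10), (3.14) and Lemma 2.4(iii) give $v\in F(T_i)$ for all $i$.

Suppose that $v\notin Sol^*(f_j,C)$ for some $j$. By (3.14), the points $w_{n,j}$, with $n$ running through the selected blocks, form a sequence converging weakly to $v$. Lemma 3.2(b) provides $y\in C$ and $\eta>0$ with $\langle d_{n,j},w_{n,j}-y\rangle\ge\eta$ throughout all sufficiently late selected blocks. Apply (3.8) with $r=n_t$ and $s=n_{t+1}$. Its left side is at least $2\eta$, whereas its right side tends to zero by (3.14). This contradiction proves the claim.

**Step 4. Strong convergence.** Let $A_t=a_{n_t}$. By (3.12),
$$A_{t+1}-K\Theta_t\le a_n\le A_t+K\Theta_t\qquad(n\in I_t).\tag{3.15}$$
Summing (3.11) over $I_t$ therefore gives
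$$\big(1+\tfrac\sigma2\Theta_t\big)A_{t+1}\le A_t+\Theta_tb_t,\qquad b_t=\max_{I_t}(\delta_n+\varepsilon_n)+K\Theta_t-\frac{\beta E_t}{2\Theta_t}.$$

We show that $\limsup b_t\le0$. Otherwise $b_t\ge\eta>0$ along a subsequence. Since $\{\delta_n\}$ is bounded, $E_t\le K\Theta_t\to0$ along it, and we may assume $x_{n_t}\rightharpoonup v$. Step 3 gives $v\in\Gamma$ and
$$\max_{I_t}\delta_n\to2\langle Gx^\star,x^\star-v\rangle\le0,$$
where the inequality is (3.3). This contradicts $b_t\ge\eta$.

With $\eta_t=\sigma\Theta_t/(2+\sigma\Theta_t)$ we have $A_{t+1}\le(1-\eta_t)A_t+\eta_t\,(2b_t/\sigma)$. Lemma 2.2 gives $A_t\to0$, and (3.15) gives $a_n\to0$. ∎

**Remark 3.3.** The conclusion can fail if either ratio in (ii) stays above a constant $c>0$, even when (i) holds and $\lambda_n,\theta_n\to0$. Take $\ell=m=1$, $T_1=\mathcal A=I$, $\gamma h\equiv u$ and $\kappa=0$. In both examples below $x^\star$ is interior to $C$. If $x_n,w_n\to x^\star$, then for large $n$
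$$x_{n+1}+w_{n+1}=x_n+w_n-\lambda_nd_n+\theta_n(u-z_n).$$

(a) Let $\theta_n\ge c\lambda_n$. Take $C=\mathbb R$, $f(x,y)=x(y-x)$ and $u=2/c$, so that $x^\star=0$. Then $x_n+w_n$ eventually increases by at least $\theta_n/(2c)$ at each step, a contradiction.

(b) Let $\lambda_n^2\ge c\theta_n$. On $U=C=[1,\infty)\times\mathbb R$, take the monotone bifunction $f((s,t),(s',t'))=s|t'|-s'|t|$ and $u=x^\star=(2,0)$. At $w_n=(s_n,t_n)$, use
$$d_n=\frac{(-|t_n|,\ s_n\operatorname{sgn}t_n)}{\|w_n\|},\qquad\operatorname{sgn}0=1.$$
Let $b_n$ be the first coordinate of $x_n+w_n$. Eventually $b_{n+1}-b_n\ge\frac13\lambda_n|t_n|-o(\theta_n)$. Also $|t_{n+1}-t_n|=(1+o(1))\lambda_n$, so $t_{n+1}^2-t_n^2\ge\frac12\lambda_n^2-3\lambda_n|t_n|$. Hence $9b_n+t_n^2\to\infty$, again a contradiction.

We turn to rates. For monotone upper hemicontinuous bifunctions, put
$$\operatorname{res}(x)=\max\Big\{\max_j\|x-J_{f_j}x\|,\ \max_i\mathrm{dist}(x,T_ix)\Big\},\qquad x\in C.$$
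This quantity vanishes exactly on $\Gamma$. The resolvents only measure the error and are never computed.

**Theorem 3.4.** *In Theorem 3.1, let every $f_j$ be monotone and upper hemicontinuous on $C$. Suppose that the directions are given by (3.1) with $\kappa>0$, and that the subgradients used have norm at most $M$, where $M\ge\kappa$. Let $\theta_n=1/(n+2)$ and let $\{\lambda_n\}$ be nonincreasing. Then*
$$\min_{N\le n<2N}\operatorname{res}(x_n)\le\frac{K}{\sqrt{N\lambda_{2N}}}\qquad(N\ge N_0).$$
*Here $K$ and $N_0$ depend only on $\mu,\kappa,M$ and the quantities listed before Step 1, and not on the dimension. For the choice (3.4), the bound is $O((\log N/N)^{1/4})$.*

*Proof.* By (3.12), $\sum_{n=N}^{2N-1}(\lambda_nR_n^2+\theta_n)\le K$. By (ii), $N\lambda_{2N}\to\infty$. For large $N$, the range $N\le n<2N$ therefore contains at least $N\lambda_{2N}/5$ disjoint triples of consecutive blocks. For one such triple $I$,
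$$\epsilon^2:=\sum_{n\in I}(\lambda_nR_n^2+\theta_n)\le\frac K{N\lambda_{2N}}.$$
Choose $r$ in its first block and $s$ in its third block with $R_r,R_s\le\epsilon$. All sums below run over $r\le n<s$. We have $1\le\sum\lambda_n\le\frac92$, and (ii) gives $\sum\lambda_n^2\le K\epsilon^2$.

Put $x=x_r$. By (3.10), $\mathrm{dist}(x,T_ix)\le K\epsilon$. By (3.13), $\|x_n-x\|\le K\epsilon$ for $r\le n\le s$.

Fix $j$ and omit it. Put $y=J_fx$, $\rho=\|x-y\|$ and $\zeta_n=\|w_n-x\|$. Since $\zeta_n\le\sqrt\ell R_n+K\epsilon$,
$$\zeta_r+\zeta_s+\sum\lambda_n\zeta_n\le K\epsilon,\qquad\sum\lambda_n\zeta_n^2\le K\epsilon^2.$$
For every $v\in\mathcal H$,
$$\big|\|v-y\|^2-\rho^2\big|\le2\rho\|v-x\|+\|v-x\|^2.$$
The right side of (3.8) is thus at most $K(\rho\epsilon+\epsilon^2)$.

For the left side, monotonicity and Lemma 2.3 give
$$\langle g_n,w_n-y\rangle\ge-f(w_n,y)\ge f(y,w_n)\ge\langle x-y,w_n-y\rangle\ge\rho^2-\rho\zeta_n.$$
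The denominator in (3.1) lies in $[\kappa,M]$, so $\langle d_n,w_n-y\rangle\ge\rho^2/M-\rho\zeta_n/\kappa$. Hence (3.8) yields $\rho^2\le K(\rho\epsilon+\epsilon^2)$, and therefore $\rho\le K\epsilon$. ∎

The exponent $1/4$ cannot be improved, even by a method that receives the whole function $f(q,\cdot)$ at each query point $q$. One such query suffices for an extragradient subproblem or for an evaluation of $f$ in a line search. Output points are counted as queries. The proof adapts the resisting oracle of Nemirovski and Yudin [15] by adding one coordinate that links the two problems.

**Theorem 3.5.** *Let $N\ge2$, let $C=U=\mathcal H=\mathbb R^{3N}\times\mathbb R$, and let $T(\xi,t)=(\xi,0)$. Consider a deterministic method that chooses $q_1,\dots,q_N$, where $q_s$ depends on $f$ only through $f(q_1,\cdot),\dots,f(q_{s-1},\cdot)$. There is a monotone upper hemicontinuous bifunction $f$ satisfying (B), with all elements of every $\partial f(x)$ of norm at most $2$, such that $F(T)\cap Sol(f,C)$ contains a unit vector and*
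$$\operatorname{res}(q_s)\ge\tfrac14(2N)^{-1/4}\qquad(1\le s\le N).$$

*Proof.* Put $L=1/(2\sqrt{2N})$ and $\epsilon=\sqrt{L/2}=\frac12(2N)^{-1/4}$. For orthonormal vectors $v_1,\dots,v_{2N}\in\mathbb R^{3N}$, to be chosen below, define
$$\psi_s(\xi)=\max_{i\le s}\Big(\langle v_i,\xi\rangle+\frac Li\Big),\qquad\varphi_s(\xi,t)=\max\{\psi_s(\xi)+\epsilon t,\,-L\}.$$
Let $\varphi=\varphi_{2N}$, and let $f(x,y)=\varphi'(x;y-x)$ be its directional derivative. The function $\varphi$ is convex and $2$-Lipschitz. Hence $f$ is monotone, upper semicontinuous and satisfies (B). Moreover, $\partial f=\partial\varphi$, $Sol(f,C)=\operatorname{argmin}\varphi$, and $q-J_fq\in\partial\varphi(J_fq)$. The unit vector $(-2L\sum_iv_i,0)$ is fixed by $T$, and $\varphi$ takes its minimum value $-L$ there.

When the method chooses $q_s=(\xi_s,t_s)$, select a unit vector $v_s$ orthogonal to $v_1,\dots,v_{s-1},\xi_1,\dots,\xi_s$, and answer with $\varphi_s'(q_s;\cdot-q_s)$. After $N$ queries, select the remaining $N$ orthonormal vectors orthogonal to all earlier $v_i$ and all $\xi_s$. Then $\langle v_i,\xi_s\rangle=0$ for $i\ge s$. Since $L/i$ is strictly decreasing, $\varphi=\varphi_s$ near $q_s$. All the answers are thus correct for $f$.

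Suppose that $\operatorname{res}(q_s)<\epsilon/2$, and write $q'=J_fq_s=(\xi',t')$. Then $|t_s|<\epsilon/2$ and $\|q_s-q'\|<\epsilon/2$, so $|t'|<\epsilon$. If $\varphi(q')>-L$, every subgradient at $q'$ has last coordinate $\epsilon$, which is impossible for $q_s-q'$. Hence $\varphi(q')=-L$, and
$$\psi_{2N}(\xi')\le-L+\epsilon^2=-L/2.$$
For the $N$ indices $i>N$, this gives $\langle v_i,\xi_s-\xi'\rangle\ge L/2$. Therefore
$$\|q_s-q'\|\ge\frac{\sqrt N\,L}2=\frac1{4\sqrt2}\ge\frac\epsilon2,$$
a contradiction. ∎

For the problems in Theorem 3.5, take $\mathcal A=I$, $h=0$, $x_0=w_0=0$, $\kappa=1$ and the steps (3.4). The constants in Theorem 3.4 are then absolute, so the two bounds match up to a factor of order $(\log N)^{1/4}$.

## 4. Application

For a set-valued operator $\Phi:\mathcal H\to2^{\mathcal H}$, put
$$VI(\Phi,C)=\{p\in C:\ \exists g\in\Phi p\ \text{ with }\ \langle g,y-p\rangle\ge0\ \ \forall y\in C\}.$$

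**Theorem 4.1.** *Let $\Phi_1,\dots,\Phi_\ell$ be maximal monotone operators with domain $\mathcal H$, and let $T_1,\dots,T_m:C\to K(C)$ satisfy (E). Suppose that*
$$\Gamma=\bigcap_iF(T_i)\cap\bigcap_jVI(\Phi_j,C)\ne\emptyset$$
*and that $T_ip=\{p\}$ for all $i$ and all $p\in\Gamma$. Let $h$, $\mathcal A$, $\gamma$ and the parameters be as in Theorem 3.1. In (3.2), take $d_{n,j}=g_{n,j}/\|g_{n,j}\|$ with arbitrary $g_{n,j}\in\Phi_jw_{n,j}$, where $0/0=0$. Then $\{x_n\}$ converges strongly to the solution of (3.3).*

*Proof.* The values of $\Phi_j$ are bounded, because a monotone operator is locally bounded in the interior of its domain [16]. Thus
$$f_j(x,y)=\sup_{g\in\Phi_jx}\langle g,y-x\rangle$$
satisfies (B) and (C1) with $U=\mathcal H$, and $\Phi_jx\subseteq\partial f_j(x)$.

Let $N_C$ be the normal cone operator of $C$. A point $p\in C$ belongs to $Sol^*(f_j,C)$ exactly when $(p,0)$ is monotonically related to the graph of $\Phi_j+N_C$. This sum is maximal monotone, since $C$ meets the interior of the domain of $\Phi_j$ [17]. Hence $Sol^*(f_j,C)=VI(\Phi_j,C)$, and Theorem 3.1 applies. ∎

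Taking $C=\mathcal H$, $\ell=m=1$, $T_1=\mathcal A=I$ and $\gamma h\equiv u$ gives a two-line method.

**Corollary 4.2.** *Let $\Phi$ be maximal monotone with domain $\mathcal H$ and with $\Phi^{-1}(0)\ne\emptyset$. Let $u,x_0,w_0\in\mathcal H$, let $\lambda_n,\theta_n$ be given by (3.4), and define*
$$\begin{cases}w_{n+1}=(1-\lambda_n)w_n+\lambda_nx_n-\lambda_n\,g_n/\|g_n\|,\qquad g_n\in\Phi w_n,\\ x_{n+1}=\theta_nu+(1-\theta_n)\big((1-\lambda_n)x_n+\lambda_nw_n\big).\end{cases}$$
*Then $\{x_n\}$ converges strongly to the zero of $\Phi$ nearest to $u$.*

**Example 4.3.** On $\mathcal H=\mathbb R^2\times\ell^2$, let $\Phi(\xi,\eta)=\{Q\xi\}\times\partial\phi(\eta)$, where $Q$ is the rotation by $\pi/2$ and
$$\phi(\eta)=\|\eta\|+\sum_{s\ge1}\eta_s^{2s}.$$
The function $\phi$ is finite, convex and continuous, so Theorem 4.1 applies to $\Phi$. This operator is multivalued at $0$ and unbounded on the bounded set of points $y_s=(0,2e_s)$. It is not paramonotone, since $\langle Q\xi,\xi\rangle=0$ although $Q\xi\ne0$ for $\xi\ne0$. Its bifunction satisfies $f(0,y_s)+f(y_s,0)\le-4^s$, so (1.1) fails as well.

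**Remark 4.4.** The hypotheses on the data in [20, Theorem 3.1] fall under case (C4) of Theorem 3.1 with $\ell=1$, and the limit is the same. Cases (C1)–(C3) dispense with (1.1) and replace the two convex programs by one projected subgradient step.

The iteration itself differs from that of [20]. It stores one extra vector per bifunction, lets $\lambda_n$ and $1-\alpha_{n,m}$ tend to zero, and projects in the last line so that $x_{n+1}\in C$. Theorem 3.1 does not cover bifunctions that are not pseudomonotone, such as those in [10].
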